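\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\tN}{\widetilde N}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\DF}{\mathrm{DF}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{A small area model with many error-prone covariates: the design threshold for consistency and the minimax rate for the model variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariates for a small area model often come from the survey that supplies the response, so that their errors are correlated with its sampling error. Berg and Mosaferi proved consistency of parameter estimators in this model for one covariate whose empirical variance has a positive limit. We allow $n$ areas and $p\le n-2$ fixed covariates, with bounded error covariance matrices and a coefficient vector of bounded length that need not be sparse. Put $\tau=\sqrt{np}/(1+\log p)^2$, and let $p/n$ stay away from one. We prove that individual coefficients can be estimated consistently, uniformly over designs whose centered Gram matrix has smallest eigenvalue at least $\mu$, if and only if $\mu/\tau\to\infty$. The random effect variance requires no condition on the covariates, and its minimax error has exact order $\tau/n$. Both kinds of parameter can therefore be estimated when $p$ is proportional to $n$, in cases where the coefficient vector as a whole cannot.
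\end{abstract}

\section{Introduction}

Surveys such as the Conservation Effects Assessment Project record many variables on each sampled unit but have few units in each county. Each variable yields a county estimate that could serve as a covariate in the model of Fay and Herriot (1979). These covariates are noisy, their errors are correlated with the error in the response, and their number can be comparable to the number of counties.

Ybarra and Lohr (2008) treat noisy covariates with a functional measurement error model, and Ybarra (2003) permits correlated errors. Berg and Mosaferi (2021) study the correlated model with $n$ areas and prove two theorems for $p=1$ covariate. Their Theorem 1 gives consistency of a moment estimator of the coefficients when the empirical variance of the true covariate has a positive limit. Their Theorem 2 deduces consistency of an estimator of the random effect variance $\sigma_b^2$, under a further condition on the derivatives of a score.

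More is known for fixed $p$. Fuller (1987, Section 3.1) obtains asymptotic normality with unequal error covariances, and Sen'ko (2012) gives weak and strong consistency of adjusted least squares. For total least squares, Gallo (1982) and Shklyar (2018) work with the condition that the smallest eigenvalue of the design Gram matrix grows faster than $\sqrt n$. Mikusheva and Sun (2022) show that the analogous condition is necessary with many weak instruments. Results for growing $p$ usually assume sparse coefficients (Loh and Wainwright, 2012; Belloni et al., 2017) or a design of nearly low rank (Agarwal et al., 2021). The preprint arXiv:2612.42617 gives minimax rates for prediction under spectral conditions.

The closest work in method is Kong and Valiant (2018). They use polynomial approximation to estimate unexplained variance when the coefficients cannot be learned, and approximation errors of the two forms found below already appear in their analysis. Their covariates are identically distributed, have bounded covariance, and are observed exactly. Here the covariates are arbitrary constants of unrestricted size, and each is observed with its own error covariance.

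We extend both theorems of Berg and Mosaferi to growing $p$ and prove converses. The results are governed by
\begin{equation}\label{tau}
\tau=\frac{\sqrt{np}}{(1+\log p)^2}.
\end{equation}
Suppose that $p/n$ stays away from one, and let $\mu$ be a lower bound on the smallest eigenvalue of the centered Gram matrix. Theorem 1 shows that a coefficient has a uniformly consistent estimator if and only if $\mu/\tau\to\infty$. Its minimax error decays exponentially in $\sqrt{\mu/\tau}$ until $\mu$ reaches the order $\sqrt{np}$, and has order $\sqrt{n+\mu}/\mu$ thereafter. Theorem 2 shows that, with no condition on the covariates, the minimax error for $\sigma_b^2$ has order $\tau/n$. We know of no earlier determination of this threshold or this rate.

Section 2 defines the model and the estimators, and Section 3 discusses limitations. Appendix A computes expectations, and Appendix B states the theorems. The supplement that follows contains the complete proofs.

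\section{Model and Estimators}

For areas $i=1,\ldots,n$, we observe
\begin{equation}\label{model}
Y_i=\beta_0+x_i'\beta_1+b_i+e_i,\qquad W_i=x_i+u_i .
\end{equation}
The $x_i\in\mathbb R^p$ are fixed and unknown. The variables $b_i\sim N(0,\sigma_b^2)$ and $(u_i',e_i)'\sim N(0,\Psi_i)$ are all independent. The matrices $\Psi_i$ are known and need not be diagonal.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\iota=\sqrt{-1}$. A prime is a transpose \emph{without} complex conjugation. Let $\lambda(x)$ be the smallest eigenvalue of $\sum_i(x_i-\bar x)(x_i-\bar x)'$. For fixed $B>0$, the parameter space is
\[
\Theta(\mu)=\{(\beta_0,\beta_1,\sigma_b^2,x):\ |\beta_1|\le B,\ \sigma_b^2\le B^2,\ \lambda(x)\ge\mu\}.
\]
The space $\Theta(0)$ places no restriction on the covariates. The bound on $|\beta_1|$ keeps the variance of $Y_i-W_i'\beta_1$ bounded when the $\Psi_i$ are bounded.

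\subsection{Estimation of the Regression Coefficients}

Independently of the data, simulate independent vectors $(u_i^{*\prime},e_i^*)'\sim N(0,\Psi_i)$. Let $\Pi$ be an $(n-1)\times n$ matrix with orthonormal rows that are orthogonal to the vector of ones. Stack the areas in rows and define
\[
\cW=\Pi(W+\iota U^*),\qquad \cY=\Pi(Y+\iota e^*),\qquad M=\cW'\cW .
\]
Adding imaginary noise removes the effect of normal measurement error from the expectation of an entire function. This device is due to Stefanski (1989); see also Novick and Stefanski (2002). We apply it to a spectral filter chosen so that the resulting variance can be controlled for every design.

Let $S_t(z)=\sin(t\sqrt z)/\sqrt z$, which is entire in $z$. Put $T=c_0/\sqrt\tau$, where the constant $c_0$ is specified in the proof of Lemma 3. For a number $\nu$ with $0\le\nu\le\sqrt{np}$, define the entire functions
\[
\phi(z)=\frac{S_T(z-\nu)}{S_T(-\nu)},\qquad \chi(z)=\frac{1-\phi(z)}{z}.
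\]
The estimators are
\begin{equation}\label{betahat}
\tilde\beta=\chi(M)\cW'\cY,\qquad \hat\beta_1=\re\tilde\beta,\qquad
\hat\beta_0=\bar Y-\re\{(\bar W+\iota\bar u^*)'\tilde\beta\}.
\end{equation}
The number $\nu$ is a known lower bound on $\lambda(x)$. The choice $\nu=0$ is always available.

When $\lambda(x)$ exceeds a large multiple of $\sqrt{np}$, no filter is needed. For that case let $\check\beta_1$ be $\re(M^{-1}\cW'\cY)$ with each coordinate truncated to $[-B,B]$, or zero if $M$ is singular. Let $\check\beta_0=\bar Y-\bar W'\check\beta_1$. Theorem 1 of Appendix B covers both pairs of estimators.

\begin{remark}
If we average $M$ and $\cW'\cY$ over the simulated errors and then solve the normal equations, we recover the moment estimator of Berg and Mosaferi, apart from a factor $1-1/n$ in the correction. That procedure corrects the normal equations for measurement error, whereas (\ref{betahat}) corrects their regularized solution.
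\end{remark}

\begin{remark}
Let $p/n$ converge to a number in $(0,1)$, and let $\mu=\alpha n$ for fixed $\alpha>0$. This is the analogue of the design condition of Berg and Mosaferi. By Theorem 1, all $p$ coefficients are simultaneously consistent for every $\alpha$. For large $\alpha$, the minimax error for one coefficient has order $n^{-1/2}$. For small $\alpha$, it lies between constant multiples of $n^{-C\sqrt\alpha}$ and $n^{-c\sqrt\alpha}$, so the root-$n$ rate is unattainable.
\end{remark}

\subsection{Estimation of the Model Variance}

Define a residual sum of squares and its degrees of freedom by
\[
\RSS=(\cY-\cW\tilde\beta)'(\cY-\cW\tilde\beta)=\cY'\phi^2(\cW\cW')\cY,\qquad
\DF=n-p-1+\tr\phi^2(M).
\]
The estimator is
\begin{equation}\label{sigmahat}
\hat\sigma_b^2=\frac{\max(\re\RSS,\,0)}{\max(\re\DF,\,n-p-1)}.
\end{equation}
Theorem 2 of Appendix B shows that with $\nu=0$ it is consistent for arbitrary covariates whenever $(n-p)(\log n)^2/n\to\infty$.

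\begin{remark}\label{euclid}
Under the assumptions of Appendix B, if $\mu=O(\sqrt{np})$, then no estimator of $\beta_1$ is uniformly consistent in Euclidean norm. We verify this in the proof of Theorem 1. Consistency of $\hat\sigma_b^2$ therefore cannot be derived by first estimating the whole coefficient vector.
\end{remark}

\begin{remark}\label{full}
If $p\ge n-1$, no estimator of $\sigma_b^2$ is uniformly consistent on $\Theta(0)$. Take the design matrix $L(\Pi',0)$ and draw $z\sim N(0,B^2I_n)$. Let $\beta_0=\bar z$, $\beta_1=L^{-1}(z'\Pi',0)'$, and $\sigma_b^2=0$. The data then have the same law as under $\beta_0=0$, $\beta_1=0$, and $\sigma_b^2=B^2$. Moreover, $P(|\beta_1|\le B)\to1$ as $L\to\infty$.
\end{remark}

\begin{remark}
The estimators use one simulated data set. By Jensen's inequality, all of our risk bounds remain valid after averaging the estimators over several such sets, or over the simulation distribution.
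\end{remark}

\section{Discussion}

Model (\ref{model}) contains three estimation problems with different requirements. The whole coefficient vector needs $\mu/\sqrt{np}\to\infty$. Its individual coordinates need less, by a factor $(1+\log p)^2$. The variance $\sigma_b^2$ needs no lower bound on $\mu$.

We bound the $\Psi_i$ uniformly, whereas Berg and Mosaferi impose conditions on averages over areas. Our proofs use normality. The constants in the exponents of our upper and lower bounds differ. The upper bounds cover every $p\le n-2$, but the lower bounds assume that $p/n$ stays away from one. Apart from Remark \ref{full}, we do not settle consistency for $\sigma_b^2$ when $n-p=O(n/\log^2n)$. The constant $c_0$ is conservative, and we have not studied the estimators by simulation or on survey data.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Agarwal, A., Shah, D., Shen, D. and Song, D. (2021). On robustness of principal component regression. \emph{J. Amer. Statist. Assoc.} 116.

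Belloni, A., Rosenbaum, M. and Tsybakov, A. B. (2017). Linear and conic programming estimators in high dimensional errors-in-variables models. \emph{J. R. Stat. Soc. B} 79.

Berg, E. and Mosaferi, S. (2021). An application of a small area procedure with correlation between measurement error and sampling error to the Conservation Effects Assessment Project. arXiv:2110.10272.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. 1.

Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places. \emph{J. Amer. Statist. Assoc.} 74.

Fuller, W. A. (1987). \emph{Measurement Error Models}. Wiley.

Gallo, P. P. (1982). Consistency of regression estimates when some variables are subject to error. \emph{Comm. Statist. Theory Methods} 11.

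\emph{High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality}. Preprint, arXiv:2612.42617.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{Adv. Neural Inf. Process. Syst.} 31.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data. \emph{Ann. Statist.} 40.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. \emph{Rev. Econ. Stud.} 89.

Novick, S. J. and Stefanski, L. A. (2002). Corrected score estimation via complex variable simulation extrapolation. \emph{J. Amer. Statist. Assoc.} 97.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206.

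Sen'ko, I. O. (2012). Consistency of an adjusted least-squares estimator in a vector linear model with measurement errors. \emph{Ukr. Mat. Zh.} 64.

Shklyar, S. (2018). Consistency of the total least squares estimator in the linear errors-in-variables regression. \emph{Mod. Stoch. Theory Appl.} 5.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Ybarra, L. M. R. (2003). \emph{Small Area Estimation Using Data from Multiple Surveys}. Ph.D. thesis, Arizona State University.

Ybarra, L. M. R. and Lohr, S. L. (2008). Small area estimation when auxiliary information is measured with error. \emph{Biometrika} 95.
\par}

\section*{Appendix A: Expectations of the Complex Statistics}

Let $X=\Pi(x_1,\ldots,x_n)'$, and write $\Pi b=\sigma_b\xi$ with $\xi\sim N(0,I_{n-1})$. Let
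\[
\tN=\Pi\,[\,U+\iota U^*,\ e+\iota e^*\,],\qquad \zeta=\bar u+\iota\bar u^*,
\]
and let $N$ consist of the first $p$ columns of $\tN$. Then
\begin{equation}\label{v}
\cW=X+N,\qquad v:=\cY-\cW\beta_1=\sigma_b\xi+\tN(-\beta_1',1)'.
\end{equation}
The law of $(\tN,\zeta)$ is invariant under multiplication by $e^{\iota t}$. Given $\xi$, the statistics $\tilde\beta$, $\zeta'\tilde\beta$, $\RSS$, and $\DF$ are entire functions of $(\tN,\zeta)$. They are integrable by Lemma 3. Average over $t$ and use the mean value property. The conditional expectation of each statistic is then its value at $(\tN,\zeta)=0$. Hence
\begin{align}
E\tilde\beta&=\beta_1-\phi(X'X)\beta_1, & E(\zeta'\tilde\beta)&=0,\label{mean1}\\
E\,\RSS&=\sigma_b^2D_0+\beta_1'X'X\phi^2(X'X)\beta_1, & E\,\DF&=D_0,\label{mean2}
\end{align}
where $D_0=\tr\phi^2(XX')\ge n-p-1$.

Put $\vartheta=T\sqrt\nu=c_0\sqrt{\nu/\tau}$, so that $S_T(-\nu)=T\sinh(\vartheta)/\vartheta$. For real $z\ge\nu$, we have $|S_T(z-\nu)|\le T$ and $zS_T(z-\nu)^2\le1+\vartheta^2$. Therefore
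\begin{equation}\label{bias}
|\phi(z)|\le Ce^{-\vartheta/2},\qquad z\phi(z)^2\le C\tau e^{-\vartheta/2}\qquad(z\ge\nu).
\end{equation}

\section*{Appendix B: Statistical Properties of the Estimators}

Fix $K\ge1$ and $0<\gamma<1$. The assumptions are as follows.
\begin{itemize}
\item[A.1] $1\le p\le n-2$, and $\Psi_i\preceq KI$ for all $i$.
\item[A.2] $p\le\gamma n$, and $\Psi_i\succeq K^{-1}I$ for all $i$. Also, $n$ exceeds a constant that depends on $(K,B,\gamma)$.
\end{itemize}
Only the lower bounds use A.2. The upper bounds thus allow singular $\Psi_i$, including covariates that are known exactly. The positive constants $c$ and $C$ may change from line to line. They depend only on $K$ and $B$, and on $\gamma$ when A.2 is assumed. The constants $c_0$, $C_0$, and $C_1$ depend only on $K$.

With $\beta_{1j}$ denoting coordinate $j$ of $\beta_1$, define
\[
\cR_\beta(\mu)=\inf_{\hat t}\sup_{\Theta(\mu)}E|\hat t-\beta_{11}|,\qquad
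\cR_\sigma(\mu)=\inf_{\hat t}\sup_{\Theta(\mu)}E|\hat t-\sigma_b^2|.
\]
The infima include randomized estimators.

\begin{theorem}
Assume A.1. There is a constant $C_0\ge1$ for which the following hold.
\begin{itemize}
\item[(a)] Let $0\le\nu\le\min(\mu,\sqrt{np})$. Throughout $\Theta(\mu)$, for every unit vector $a\in\mathbb R^p$,
\begin{align*}
E|a'(\hat\beta_1-\beta_1)|+E\max_j|\hat\beta_{1j}-\beta_{1j}|&\le Ce^{-c\sqrt{\nu/\tau}},\\
E|\hat\beta_0-\beta_0|&\le C|\bar x|e^{-c\sqrt{\nu/\tau}}+Cn^{-3/8}.
\end{align*}
For $\nu=0$, both exponentials may be replaced by $\sqrt{\tau/\mu}+p^{-1/4}$.
\item[(b)] If $\mu\ge C_0\sqrt{np}$, then $\max_jE|\check\beta_{1j}-\beta_{1j}|\le C\sqrt{n+\mu}/\mu$ throughout $\Theta(\mu)$.
\item[(c)] If A.2 also holds, then
\begin{align*}
c\,e^{-C\sqrt{\mu/\tau}}&\le\cR_\beta(\mu)\le Ce^{-c\sqrt{\mu/\tau}} &&\text{for }0\le\mu\le C_0\sqrt{np},\\
c\sqrt{n+\mu}/\mu&\le\cR_\beta(\mu)\le C\sqrt{n+\mu}/\mu &&\text{for }\mu\ge C_0\sqrt{np}.
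\end{align*}
\item[(d)] Let $n\to\infty$, with $p$, $\mu$, and the $\Psi_i$ depending on $n$. If $\mu/\tau\to\infty$, then $\beta_1$ can be estimated consistently in maximum norm, uniformly on $\Theta(\mu)$. The same holds for $\beta_0$ when $|\bar x|$ is bounded. Under A.2, $\cR_\beta(\mu)\to0$ if and only if $\mu/\tau\to\infty$.
\end{itemize}
\end{theorem}

\begin{theorem}
Assume A.1.
\begin{itemize}
\item[(a)] Let $0\le\nu\le\min(\mu,\sqrt{np})$. Throughout $\Theta(\mu)$,
\[
E|\hat\sigma_b^2-\sigma_b^2|\le\frac{C\tau}{n-p-1}\,e^{-c\sqrt{\nu/\tau}}.
\]
\item[(b)] If A.2 also holds and $0\le\mu\le C_0\sqrt{np}$, then $\cR_\sigma(\mu)\ge c(\tau/n)e^{-C\sqrt{\mu/\tau}}$. In particular,
\[
\frac{c\sqrt{p/n}}{(1+\log p)^2}\le\cR_\sigma(0)\le\frac{C\sqrt{p/n}}{(1+\log p)^2}.
\]
\end{itemize}
\end{theorem}

The upper bounds combine Appendix A with a variance bound, which we obtain by expressing the filter through a wave equation. The lower bounds use moment matching, in the tradition of Lepski et al.\ (1999) and Cai and Low (2011). The prior is built so that the hidden directions of the design have a normal posterior, apart from a negligible truncation.

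\section*{Supplement: Proofs}

\subsection*{S.1\quad Lemmas for the Upper Bounds}

Write $\|\cdot\|_r$ for the $L^r$ norm of a random variable and $\|\cdot\|_F$ for the Frobenius norm. We use three standard facts.
\begin{itemize}
\item[F.1] Let $G$ be a centered Gaussian $k\times l$ matrix with $\mathrm{Var}(y'Gz)\le\sigma^2$ for all unit vectors $y,z$. With probability at least $1-e^{-s}$, $\|G\|$ is at most an absolute constant times $\sigma\sqrt{k+l+s}$. This follows from a union bound over $1/4$-nets of the two spheres.
\item[F.2] For $l\le k$, all singular values of a $k\times l$ standard normal matrix lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
\item[F.3] An integrable, locally Lipschitz function $F$ of a standard normal vector satisfies $\|F-EF\|_r\le C(r)\|\,|\nabla F|\,\|_r$ for $1\le r<\infty$, with $C(r)$ free of the dimension (Pisier, 1986).
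\end{itemize}
Put $\rho=(np)^{1/4}$ and $\ell=1+\log p$. Then $\sqrt p\le\rho\le\sqrt n$ and $\rho T=c_0\ell$. Let $Q$ be a real $(n-1)\times p$ matrix with orthonormal columns whose span contains the columns of $X$. Put $P_\perp=I-QQ'$.

\begin{lemma}
There is a constant $C_1\ge1$ such that, for each $s\ge p$, the event $\cG_s$ on which
\begin{align*}
\max(\|Q'\tN\|,|Q'\xi|)&\le C_1\sqrt s,\\
\max(\|\tN\|,|\xi|)&\le C_1\sqrt{n+s},\\
\max(\|\tN'P_\perp\tN\|,|\tN'P_\perp\xi|)&\le C_1^2\sqrt{s(n+s)}
\end{align*}
has probability at least $1-Ce^{-s}$.
\end{lemma}

\begin{proof}
The real and imaginary parts $G_1,G_2$ of $\tN$ are independent and satisfy F.1 with $\sigma^2=K$. The vector $\xi$ satisfies F.1 with $\sigma^2=1$. This gives the first two lines.

Given $G_1$, the square matrix $G_1'P_\perp G_2$ of order $p+1$ satisfies F.1 with $\sigma^2=K\|G_1\|^2$. This bounds the imaginary part of $\tN'P_\perp\tN$. The real part has the same law, because $e^{\iota\pi/4}\tN$ is distributed as $\tN$. Finally, given $\xi$, apply F.1 to $G_j'P_\perp\xi$ with $\sigma^2=K|\xi|^2$.
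\end{proof}

Let $\Xi$ be the least number in $[1,\infty)$ such that the three maxima in Lemma 1 are at most $\Xi\rho$, $\Xi\sqrt n$, and $\Xi^2\rho^2$, respectively. Taking $s=pt^2$ gives $P(\Xi>2C_1t)\le Ce^{-pt^2}$ for $t\ge1$. Each moment of $\Xi$ is therefore bounded. Since $\ell\le p$, we have $\ell t-pt^2\le\ell-p(t-1)$ for $t\ge1$. Integrating the tail bound gives
\begin{equation}\label{mgf}
E\exp\{\ell\,\Xi/(2C_1)\}\le Cp.
\end{equation}

The next lemma is deterministic. Its bound does not involve the size of $X$.

\begin{lemma}
Let $f$ and $g$ be smooth functions of $t$ with $f(0)=0$. Suppose that $d(t)\in\mathbb C^p$ satisfies
\begin{equation}\label{ode}
\ddot d=\nu d+\cW'r+g,\qquad r=f-\cW d,\qquad d(0)=0.
\end{equation}
With $\varrho=\Xi\rho$, we have at each time $t\ge0$
\[
\bigl(\varrho^2|d|^2+|\dot d|^2+|Q'r|^2\bigr)^{1/2}
\le e^{3\varrho t}\Bigl\{|\dot d(0)|+\int_0^t\bigl(|N'P_\perp f|+|g|+|Q'\dot f|\bigr)\Bigr\}.
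\]
\end{lemma}

\begin{proof}
Let $A=Q'X+Q'N$ and $w=Q'r$. Since $P_\perp\cW=P_\perp N$,
\[
\frac{\mathrm d}{\mathrm dt}\begin{pmatrix}\varrho d\\ \dot d\\ w\end{pmatrix}
=\begin{pmatrix}0&\varrho I&0\\ (\nu I-N'P_\perp N)/\varrho&0&A'\\ 0&-A&0\end{pmatrix}
\begin{pmatrix}\varrho d\\ \dot d\\ w\end{pmatrix}
+\begin{pmatrix}0\\ N'P_\perp f+g\\ Q'\dot f\end{pmatrix}.
\]
The terms in $Q'X$ form a real skew-symmetric matrix, which does not change the length of a solution. The rest of the matrix has norm at most $3\varrho$, because $\nu\le\rho^2$. The flow over time $t$ thus has norm at most $e^{3\varrho t}$. Variation of constants completes the proof.
\end{proof}

\begin{lemma}
For a suitable $c_0>0$, the statistics below are integrable, and for every unit vector $a\in\mathbb R^p$,
\begin{gather*}
\|a'(\tilde\beta-E\tilde\beta)\|_8\le Cp^{-3/8},\qquad
\|\zeta'\tilde\beta-E(\zeta'\tilde\beta)\|_2\le Cn^{-3/8},\\
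\|\RSS-E\,\RSS\|_2+\|\DF-E\,\DF\|_2\le C\sqrt n\,p^{1/8}.
\end{gather*}
\end{lemma}

\begin{proof}
In this proof, $F_1\lesssim F_2$ means that $F_1\le C\,\Xi^{a_0}e^{a_0\varrho T}F_2$ for $0\le t\le T$. Here $a_0$ is an absolute constant, enlarged finitely many times, that does not depend on $c_0$.

\emph{Representation.} Let $\kappa(t)=S_t(-\nu)=\sinh(t\sqrt\nu)/\sqrt\nu$. Then
\[
\ddot\kappa=\nu\kappa,\qquad T\lesssim\rho^{-1},\qquad \kappa\lesssim\rho^{-1},\qquad \dot\kappa\lesssim1,\qquad \kappa(T)\ge T\ge c_0/\rho.
\]
Let $\chi_t(z)=\{\kappa(t)-S_t(z-\nu)\}/z$ and $y(t)=\chi_t(M)\cW'\cY$. Differentiation gives $\ddot y=\nu y+\cW'(\kappa\cY-\cW y)$, with $y(0)=\dot y(0)=0$. Hence $d=y-\kappa\beta_1$ solves (\ref{ode}) with $f=\kappa v$, $g=0$, and $\dot d(0)=-\beta_1$. Moreover,
\[
\tilde\beta-\beta_1=d(T)/\kappa(T),\qquad \RSS=r(T)'r(T)/\kappa(T)^2.
\]
By (\ref{v}), $|v|\lesssim\sqrt n$, $|Q'v|\lesssim\rho$, and $|N'P_\perp v|\lesssim\rho^2$. Lemma 2 and the identity $P_\perp r=\kappa P_\perp v-P_\perp Nd$ give
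\begin{equation}\label{size}
\rho|d|+|\dot d|+|Q'r|\lesssim1,\qquad |r|\lesssim\sqrt n/\rho,\qquad |N'P_\perp r|\lesssim\rho.
\end{equation}

\emph{Derivatives.} Let $\partial$ denote the derivative with respect to $(\cW,v)$ in a direction $(H,h)$ with $\|H\|\le1$ and $|h|\le1$. The pair $(\partial d,\partial r)$ solves (\ref{ode}) with zero initial values and with
\[
f=\kappa h-Hd,\qquad g=H'r.
\]
By (\ref{size}), $|f|\lesssim\rho^{-1}$, $|\dot f|\lesssim1$, and $|N'P_\perp f|+|g|\lesssim\sqrt n/\rho$. Lemma 2 yields
\[
\rho|\partial d|+|Q'\partial r|\lesssim\sqrt n/\rho^2=p^{-1/2}.
\]
It follows that
\[
|r'\partial r|=\bigl|(Q'r)'Q'\partial r+(P_\perp r)'f-(N'P_\perp r)'\partial d\bigr|\lesssim\sqrt n/\rho^2.
\]
Dividing by the appropriate powers of $\kappa(T)$ gives
\[
|\tilde\beta|\lesssim1,\qquad |\partial\tilde\beta|\lesssim p^{-1/2},\qquad |\RSS|\lesssim n,\qquad |\partial\RSS|\lesssim\sqrt n.
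\]
Repeat the argument with $v=h=0$ and with $\beta_1$ replaced by any complex unit vector. In that case $d(T)/\kappa(T)=-\phi(M)\beta_1$. Thus $\|\phi(M)\|\lesssim1$ and $\|\partial\phi(M)\|\lesssim p^{-1/2}$. It follows that $|\DF|\lesssim n$ and $|\partial\DF|\lesssim\sqrt p$.

\emph{Moments.} With $a_0$ now fixed, choose $c_0=1/(32a_0C_1)$. The Cauchy--Schwarz inequality and (\ref{mgf}) give $\|\Xi^{a_0}e^{a_0\varrho T}\|_8\le Cp^{1/8}$. This proves integrability.

The pair $(\cW,v)$ is an affine function of a real standard normal vector, with Lipschitz constant $C$ in Frobenius norm. Applying F.3 to real and imaginary parts gives the bounds for $a'\tilde\beta$, $\RSS$, and $\DF$. As a function of the same vector, $\zeta$ has Lipschitz constant $Cn^{-1/2}$, and $\|\,|\zeta|\,\|_4\le C\sqrt{p/n}$. So $|\nabla(\zeta'\tilde\beta)|\lesssim n^{-1/2}+|\zeta|p^{-1/2}$. The $L^2$ norm of this gradient is at most $Cn^{-1/2}p^{1/8}\le Cn^{-3/8}$, and F.3 gives the remaining bound.
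\end{proof}

\subsection*{S.2\quad A Prior for the Lower Bounds}

The next lemma constructs two vectors that the observed covariates cannot tell apart, although they explain different amounts of variance. Terms $o(\cdot)$ refer to $q\to\infty$ and are uniform in the other quantities.

\begin{lemma}
Let $q\le n$ be large, $1\le m\le(\log q)/20$, and $0<\eta\le1$. Put
\[
k=\lceil\log q\rceil,\qquad \epsilon_1=\frac{\sqrt{q/n}}{400k^2},\qquad \epsilon_0=m^2\epsilon_1,\qquad \Delta=\eta\epsilon_1e^{-5m}.
\]
There are numbers $s_\pm\ge0$ with $\Delta/3\le s_+-s_-\le4\Delta$, and a random triple $(R,g_+,g_-)$ with $g_\pm\in\mathbb R^q$ and $\epsilon_0I_q\preceq R\preceq I_q/2$, such that the following hold.
\begin{itemize}
\item[(i)] With probability $1-o(1)$,
\[
|R^{-1}g_\pm|^2\le8\eta,\qquad g_\pm'R^{-1}g_\pm=s_\pm+o(\Delta),\qquad g_+'R^{-1}g_-=o(\Delta).
\]
\item[(ii)] Given the triple, let $Z$ have $n$ independent $N(0,(I-R)^{-1})$ rows. The laws of $(Z,g_+,g_-)$ and $(Z,g_-,g_+)$ are at total variation distance $o(1)$.
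\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the prior and its posterior.} Let $\epsilon_j=j^2\epsilon_1$ for $1\le j\le k$. For a $q\times k$ matrix $V$ with columns $V_j$, put $R=\epsilon_0I+VV'$. Give $V$ the density proportional to
\[
\det(I-R)^{-n/2}\exp\Bigl\{-\frac12\sum_{j=1}^k\Bigl(n+\frac q{\epsilon_j}\Bigr)|V_j|^2\Bigr\}\,1\{\|V\|^2\le100\epsilon_k\}.
\]
On the support, $\|R\|\le\frac12\sqrt{q/n}\le\frac12$. The determinant cancels the one in the likelihood of $Z$. With $J=(Z'Z-nI)/q$, the posterior density of $V$ is therefore proportional to
\begin{equation}\label{post}
\prod_{j=1}^k\exp\Bigl\{-\frac q{2\epsilon_j}V_j'(I-\epsilon_jJ)V_j\Bigr\}\,1\{\|V\|^2\le100\epsilon_k\}.
\end{equation}

\emph{Step 2: concentration.} Write $Z=G(I-R)^{-1/2}$, where $G$ is standard normal and independent of $V$. By F.2 with $t=\sqrt q$, we have $\|G'G-nI\|\le8\sqrt{nq}$ with probability $1-o(1)$. Also, $\|(I-R)^{-1}-I\|\le\sqrt{q/n}$. On that event,
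\[
\|J\|\le y_*:=17\sqrt{n/q}.
\]
Let $\mathbb D=\{\epsilon\in\mathbb C:|\epsilon|\le4\epsilon_k\}$. For $\epsilon\in\mathbb D$ and $|y|\le y_*$, we have $|\epsilon y|\le0.17$.

Let $\mathsf P_Z$ be the empirical distribution of the eigenvalues of $J$ after truncation to $[-y_*,y_*]$. Put $\Lambda_j(Z)=\int(1-\epsilon_jy)^{-1}\,d\mathsf P_Z(y)$. This is the average over the $q$ singular values of $Z$ of a function with Lipschitz constant $C\epsilon_j\sqrt n/q\le Cq^{-1/2}$. The vector of singular values is $1$-Lipschitz in Frobenius norm, so $\Lambda_j$ is $C/q$-Lipschitz.

Let $Z_0=(1-\epsilon_0)^{-1/2}G$, and define the nonrandom objects
\[
\mathsf P=E\,\mathsf P_{Z_0},\qquad \Lambda(\epsilon)=\int(1-\epsilon y)^{-1}\,d\mathsf P(y).
\]
The matrix $(I-R)^{-1/2}-(1-\epsilon_0)^{-1/2}I$ has rank at most $k$ and norm at most $C\sqrt{q/n}$. Hence $E\|Z-Z_0\|_F^2\le Ckq$. Together with F.3 for $\Lambda_j(Z_0)$, this gives $E|\Lambda_j(Z)-\Lambda(\epsilon_j)|\le C\sqrt{k/q}$. With probability $1-o(1)$, therefore,
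\begin{equation}\label{goodZ}
\|J\|\le y_*,\qquad \max_j|\Lambda_j(Z)-\Lambda(\epsilon_j)|\le q^{-2/5}.
\end{equation}

Fix a $Z$ satisfying (\ref{goodZ}), and omit the indicator in (\ref{post}). The columns of $V$ are then independent, with
\begin{equation}\label{gauss}
V_j\sim N\bigl(0,(\epsilon_j/q)(I-\epsilon_jJ)^{-1}\bigr).
\end{equation}
Under this law, $V'V$ has mean $\diag\{\epsilon_j\Lambda_j(Z)\}$, and each entry has variance at most $C\epsilon_k^2/q$. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{gram}
\|V'V-\diag\{\epsilon_j\Lambda(\epsilon_j)\}\|\le\epsilon_1q^{-1/3}.
\end{equation}
This inequality implies $\|V\|^2\le100\epsilon_k$. The true posterior is thus within $o(1)$ of (\ref{gauss}) in total variation, uniformly on (\ref{goodZ}). Averaging over $Z$ shows that (\ref{gram}) also has prior probability $1-o(1)$.

\emph{Step 3: interpolation weights.} On $\mathbb D$ we have $|\Lambda-1|\le0.21$. By the intermediate value theorem, some $\epsilon_*\in[\epsilon_0/2,2\epsilon_0]$ satisfies $\epsilon_*\Lambda(-\epsilon_*)=\epsilon_0$. Note that $\epsilon_*\le\epsilon_k$. Adding fractions under the integral gives
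\[
\epsilon_0+\epsilon\Lambda(\epsilon)=(\epsilon+\epsilon_*)\Lambda_*(\epsilon),\qquad
\Lambda_*(\epsilon)=\int\frac{d\mathsf P(y)}{(1-\epsilon y)(1+\epsilon_*y)}.
\]
On $\mathbb D$ we have $|\Lambda_*-1|\le1/2$. Hence $F=\Lambda/\Lambda_*$ is analytic there, with $|F|\le3$. At real points, $F\ge1/2$.

The Lagrange weights for evaluation at $-\epsilon_*$ from the nodes $\epsilon_1,\ldots,\epsilon_k$ are
\[
L_j=\prod_{\substack{1\le i\le k\\ i\ne j}}\frac{\epsilon_i+\epsilon_*}{\epsilon_i-\epsilon_j}
=\frac{2(-1)^{j-1}(k!)^2}{(k-j)!\,(k+j)!}\prod_{\substack{1\le i\le k\\ i\ne j}}\Bigl(1+\frac{\epsilon_*}{\epsilon_i}\Bigr).
\]
Use $(k!)^2\le(k-j)!(k+j)!$ and $\prod_{i\ge1}(1+t^2/i^2)=\sinh(\pi t)/(\pi t)\le e^{\pi t}$, with $t^2=\epsilon_*/\epsilon_1\le2m^2$. We obtain
\begin{equation}\label{weights}
L_1\ge1,\qquad |L_j|(1+\epsilon_*/\epsilon_j)\le2e^{5m}\le2q^{1/4}.
\end{equation}
If $f$ is analytic on $\mathbb D$, its Taylor polynomial of degree $k-1$ has error at most $2\cdot4^{-k}\sup_{\mathbb D}|f|$ on $|\epsilon|\le\epsilon_k$. The weights reproduce that polynomial exactly. For large $q$, it follows that
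\begin{equation}\label{quad}
\Bigl|\sum_jL_jf(\epsilon_j)-f(-\epsilon_*)\Bigr|\le2(1+2kq^{1/4})4^{-k}\sup_{\mathbb D}|f|\le q^{-1}\sup_{\mathbb D}|f|.
\end{equation}

\emph{Step 4: proof of (i).} Define
\[
a_j=\{\Delta|L_j|(1+\epsilon_*/\epsilon_j)\}^{1/2},\qquad
g_\pm=\sum_{\pm L_j>0}a_jV_j,\qquad s_\pm=\Delta\sum_{\pm L_j>0}|L_j|F(\epsilon_j).
\]
By (\ref{quad}), $s_+-s_-$ is within $3\Delta/q$ of $\Delta F(-\epsilon_*)$, so it lies in $[\Delta/3,4\Delta]$. By (\ref{weights}), $a_j^2\le2\eta\epsilon_1$ and $\sum_ja_j^2\le2kq^{1/4}\Delta$.

Assume (\ref{gram}). Then
\[
V'R^{-2}V=V'V(\epsilon_0I+V'V)^{-2}\preceq(V'V)^{-1}\preceq2\diag(\epsilon_j^{-1}).
\]
Hence $|R^{-1}g_\pm|^2\le4\eta\sum_jj^{-2}\le8\eta$. Next, $V'R^{-1}V=I-\epsilon_0(\epsilon_0I+V'V)^{-1}$. By the resolvent identity and $\epsilon_0\ge\epsilon_1$, this matrix is within $q^{-1/3}$ in norm of
\[
\diag\Bigl\{\frac{\epsilon_j\Lambda(\epsilon_j)}{\epsilon_0+\epsilon_j\Lambda(\epsilon_j)}\Bigr\}
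=\diag\Bigl\{\frac{\epsilon_jF(\epsilon_j)}{\epsilon_j+\epsilon_*}\Bigr\}.
\]
With this diagonal matrix in place of $V'R^{-1}V$, the remaining forms in (i) equal $s_+$, $s_-$, and zero. The error is at most $q^{-1/3}\sum_ja_j^2=o(\Delta)$.

\emph{Step 5: proof of (ii).} Under (\ref{gauss}), $g_+$ and $g_-$ are independent centered normal vectors with covariances
\[
\Gamma_\pm=\frac\Delta q\sum_{\pm L_j>0}|L_j|(\epsilon_j+\epsilon_*)(I-\epsilon_jJ)^{-1}.
\]
For each eigenvalue $y$ of $J$, apply (\ref{quad}) to $f(\epsilon)=(\epsilon+\epsilon_*)/(1-\epsilon y)$. This function vanishes at $-\epsilon_*$ and is bounded by $7\epsilon_k$ on $\mathbb D$. Hence $\|\Gamma_+-\Gamma_-\|\le7\Delta\epsilon_k/q^2$. Since $L_1\ge1$, we also have $\Gamma_+\succeq\Delta\epsilon_1I/(2q)$. Therefore
\[
\|\Gamma_+^{-1/2}\Gamma_-\Gamma_+^{-1/2}-I\|_F\le14k^2/\sqrt q=o(1).
\]
The Kullback--Leibler divergence between the two normal laws is then $o(1)$. Uniformly on (\ref{goodZ}), exchanging $g_+$ and $g_-$ changes their conditional joint law by $o(1)$ in total variation. Averaging over $Z$ proves (ii).
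\end{proof}

\subsection*{S.3\quad Proof of Theorem 1}

\emph{Part (a).} The eigenvalues of $X'X$ are at least $\mu\ge\nu$. By (\ref{mean1}) and (\ref{bias}), $|E\tilde\beta-\beta_1|\le Ce^{-\vartheta/2}$. For $\nu=0$, the second inequality in (\ref{bias}) gives the alternative bound $C\sqrt{\tau/\mu}$. Lemma 3 gives
\[
E\max_j|\tilde\beta_j-E\tilde\beta_j|\le p^{1/8}\cdot Cp^{-3/8}=Cp^{-1/4},
\]
and the same bound holds for $a'(\tilde\beta-E\tilde\beta)$. Since $\sqrt{\nu/\tau}\le\ell$,
\begin{equation}\label{absorb}
p^{-1/4}\le Ce^{-\sqrt{\nu/\tau}/4}.
\end{equation}
This proves the claims for $\hat\beta_1$. For the intercept, apply Lemma 3 and (\ref{mean1}) to
\[
\hat\beta_0-\beta_0=\bar b+\bar e-\bar x'(\hat\beta_1-\beta_1)-\re(\zeta'\tilde\beta).
\]

\emph{Part (b).} Put $s=\eta_0\mu^2/(n+\mu)$, where $\eta_0=1/(64C_1^4)$, and put $C_0=2/\eta_0$. For $\mu\ge C_0\sqrt{np}$, we have $p\le s\le\eta_0\mu$ and $s(n+s)\le\eta_0\mu^2$. On $\cG_s$, therefore,
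\begin{gather*}
\|Q'N\|\le\sqrt\mu/2,\qquad \|N'P_\perp N\|\le\mu/8,\qquad \|N\|+|v|\le C\sqrt{n+\mu},\\
|Q'v|\le C\sqrt\mu,\qquad |N'P_\perp v|\le C\mu.
\end{gather*}
With $A=Q'\cW$, we have $\|A^{-1}\|\le2/\sqrt\mu$. Also, $M=A'A+N'P_\perp N=A'(I+D)A$ for a matrix $D$ with $\|D\|\le1/2$. Let $d=M^{-1}\cW'v=M^{-1}\cW'\cY-\beta_1$ and $r=v-\cW d$. From $\cW=QA+P_\perp N$, we get
\[
\|M^{-1}\|\le\frac8\mu,\qquad \|M^{-1}\cW'\|\le\frac{C\sqrt{n+\mu}}\mu,\qquad |d|\le C,\qquad |Ad|\le C\sqrt\mu.
\]
In particular, $|r|\le C\sqrt{n+\mu}$.

Take two points of $\cG_s$, indexed by 1 and 2, and put $H=\cW_1-\cW_2$. Since $\cW_2'r_2=0$,
\[
d_1-d_2=M_1^{-1}\{H'r_2+\cW_1'(v_1-v_2-Hd_2)\}.
\]
Let $F$ be the real part of one coordinate of $d$. On $\cG_s$, it is thus a $C\sqrt{n+\mu}/\mu$-Lipschitz function of the underlying standard normal vector. Let $\bar F$ be an extension to the whole space with the same Lipschitz constant.

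The event $\cG_s$ is mapped into itself by $\tN\mapsto w\tN$ for complex $|w|\le1$, and by $\xi\mapsto-\xi$. The vector $d$ is holomorphic in $w$. The mean value argument of Appendix A gives
\[
E(d\,1_{\cG_s})=\sigma_b(X'X)^{-1}X'E(\xi1_{\cG_s})=0.
\]
Hence $E(F^21_{\cG_s})\le E\{(F-E\bar F)^21_{\cG_s}\}\le\mathrm{Var}(\bar F)\le C(n+\mu)/\mu^2$, by F.3. Truncation cannot increase the error. The complement of $\cG_s$ contributes at most $Ce^{-s}\le Cs^{-1/2}$ to the risk. This proves (b).

\emph{Part (c): reductions.} The upper bounds follow from (b) and from (a) with $\nu=\min(\mu,\sqrt{np})$.

For the lower bounds, data with covariances $\Psi_i$ can be produced from data with covariances $K^{-1}I$ by adding noise. After rescaling, which affects only the constants, we may take $\Psi_i=I$. We set $\beta_0=0$.

We use the method of two priors (Tsybakov, 2009, Chapter 2). Suppose that the values of a parameter under one prior on $\Theta(\mu)$ exceed its values under another by at least $2t$. If the two marginal laws of the data are at total variation distance at most $1/2$, the minimax absolute error is at least $t/4$. Conditioning a prior on an event of probability $1-o(1)$ changes the marginal law by $o(1)$.

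Our priors draw the $x_i$ independently from $N(0,\Sigma)$, where $\Sigma$ may itself be random. By F.2 and A.2, there is $c_\gamma>0$ such that
\begin{equation}\label{design}
\Sigma\succeq\epsilon I/4\quad\text{implies}\quad P\{\lambda(x)\ge c_\gamma n\epsilon\}\ge1-2e^{-cn}.
\end{equation}
When $\epsilon\ge\mu/(c_\gamma n)$, we may therefore condition on $\lambda(x)\ge\mu$ at negligible cost.

\emph{Part (c): the parametric bound.} Take $\Sigma=\epsilon I$ with $\epsilon=\mu/(c_\gamma n)$, and take $\sigma_b^2=0$. Given $W_i$, the response is normal with mean $\epsilon W_i'\beta_1/(1+\epsilon)$ and variance $1+\epsilon|\beta_1|^2/(1+\epsilon)$. Reversing the sign of a coordinate of size $t$ gives a Kullback--Leibler divergence of at most
\[
2nt^2\epsilon^2/(1+\epsilon)\le Ct^2\mu^2/(n+\mu).
\]
By Pinsker's inequality,
\begin{equation}\label{param}
\cR_\beta(\mu)\ge c\min(1,\sqrt{n+\mu}/\mu).
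\end{equation}
This is the required lower bound for $\mu\ge C_0\sqrt{np}$.

The same calculation proves Remark \ref{euclid}. If $\mu=O(\sqrt{np})$ and $t_0$ is a small constant, neighboring vertices of $\{\pm t_0/\sqrt p\}^p$ give laws at total variation distance at most $1/2$. By Assouad's lemma, any estimator gets at least $p/4$ signs wrong in expectation at some vertex. Its Euclidean error then exceeds a positive constant with probability bounded away from zero.

\emph{Part (c): the exponential bound.} Let $\mu\le C_0\sqrt{np}$. Then (\ref{param}) gives $\cR_\beta(\mu)\ge cp^{-1/2}$, which suffices when $p$ is below any fixed constant. For larger $p$, take $q=p-1$ in Lemma 4, so that $n\epsilon_1$ has the order of $\tau$. Put
\begin{equation}\label{m}
m=\max\bigl\{1,\sqrt{\mu/(c_\gamma n\epsilon_1)}\bigr\}\le1+C\sqrt{\mu/\tau}.
\end{equation}
If $m>(\log q)/20$, then $p^{-1/2}\ge ce^{-10m}$, and (\ref{param}) again suffices.

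Otherwise, draw $(R,g_+,g_-)$ from Lemma 4, conditioned on the event in (i), with $\eta$ a small constant depending on $B$. Define
\begin{gather*}
\alpha=R^{-1}(g_++g_-),\qquad \delta=R^{-1}(g_+-g_-),\qquad \varsigma^2=2\epsilon_0+s_++s_--\alpha'R\alpha,\\
\beta_{11}=-\alpha'R\delta/\varsigma^2,\qquad
\beta_1=\begin{pmatrix}\beta_{11}\\ \delta-\beta_{11}\alpha\end{pmatrix},\qquad
\sigma_b^2=B^2-\delta'R\delta-\beta_{11}^2\varsigma^2.
\end{gather*}
By (i), $\epsilon_0\le\varsigma^2\le3\epsilon_0$ and $\Delta/4\le\alpha'R\delta\le5\Delta$. Hence
\begin{equation}\label{sep}
\eta e^{-5m}/(12m^2)\le-\beta_{11}\le5\eta.
\end{equation}
For small $\eta$, we also have $|\alpha|\le1/2$, $|\beta_1|\le B$, and $0\le\sigma_b^2\le B^2$.

Independently for each area, draw independent $x_i^\circ\sim N(0,(I-R)^{-1}-I)$ and $t_i\sim N(0,\varsigma^2)$. Set
\[
x_i=\begin{pmatrix}\alpha'x_i^\circ+t_i\\ x_i^\circ\end{pmatrix},\qquad\text{so that}\qquad x_i'\beta_1=\beta_{11}t_i+\delta'x_i^\circ.
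\]
Since $(I-R)^{-1}-I\succeq\epsilon_0I$ and $|\alpha|\le1/2$, the covariance of $x_i$ is at least $\epsilon_0I/4$. By (\ref{design}) and (\ref{m}), $\lambda(x)\ge\mu$ with probability $1-o(1)$.

Let $Z$, with rows $Z_i'$, consist of the last $q$ columns of $W$. Given the triple, it has the law in Lemma 4(ii), and $x_i^\circ\mid Z_i\sim N(RZ_i,R)$. Given the triple and $Z$, the pairs $(W_{i1},Y_i)$ are therefore independent and normal, with means
\[
Z_i'(g_++g_-)\qquad\text{and}\qquad Z_i'(g_+-g_-).
\]
Their variances are the constants $1+2\epsilon_0+s_++s_-$ and $1+B^2$. Their covariance is $\alpha'R\delta+\beta_{11}\varsigma^2=0$. The data are thus generated from $(Z,g_+,g_-)$ by a fixed Markov kernel.

For the second prior, replace $\beta_1$ by $-\beta_1$. The data are then generated by the same kernel from $(Z,g_-,g_+)$. By Lemma 4(ii), the two marginal laws are at distance $o(1)$. By (\ref{sep}), $\cR_\beta(\mu)\ge ce^{-7m}$. Together with (\ref{m}), this proves (c).

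\emph{Part (d).} Suppose that $\mu/\tau\to\infty$. Then $\mu/\sqrt n\to\infty$, since $\tau\ge c\sqrt n$. For those $n$ with $\mu<C_0p^2\sqrt n$, use (\ref{betahat}) with $\nu=\min(\mu,\sqrt{np})$. Along these $n$, we have $p\to\infty$ and so $\nu/\tau\to\infty$. Part (a) applies. For the other $n$, part (b) gives
\[
E|\check\beta_1-\beta_1|\le Cp\sqrt{n+\mu}/\mu\le C\{(\sqrt n/\mu)^{1/2}+n^{-1/4}\}\to0.
\]
If $|\bar x|$ is bounded, then $|\bar W|=O_P(1)$, and $\check\beta_0$ is consistent as well.

Conversely, let $\mu/\tau$ be bounded along a subsequence. Where $\mu\le C_0\sqrt{np}$, the first lower bound in (c) stays away from zero. Where $\mu>C_0\sqrt{np}$, the dimension $p$ is bounded and $\mu=O(\sqrt n)$, so the second lower bound stays away from zero. \qed

\subsection*{S.4\quad Proof of Theorem 2}

\emph{Part (a).} Since $D_0\ge n-p-1$ and $\sigma_b^2D_0\ge0$, definition (\ref{sigmahat}) gives
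\[
(n-p-1)|\hat\sigma_b^2-\sigma_b^2|\le|\RSS-\sigma_b^2D_0|+\sigma_b^2|\DF-D_0|.
\]
By (\ref{mean2}), (\ref{bias}), and Lemma 3, the right side has expectation at most $C\tau e^{-\vartheta/2}+C\sqrt n\,p^{1/8}$. Now $\sqrt n\,p^{1/8}=\tau\ell^2p^{-3/8}\le C\tau p^{-1/4}$. The claim follows from (\ref{absorb}).

\emph{Part (b).} Make the reductions used for Theorem 1(c). First fix a design with $\lambda(x)\ge\mu$, and take $\beta_1=0$. Two values of $\sigma_b^2$ at distance $t$ give a Kullback--Leibler divergence of at most $Cnt^2$. Hence
\[
\cR_\sigma(\mu)\ge cn^{-1/2}\ge c(\tau/n)p^{-1/2}.
\]
As before, this suffices if $p$ is bounded or if the number $m$ in (\ref{m}) exceeds $(\log q)/20$.

In the remaining case, draw $(R,g_+,g_-)$ and the $x_i^\circ$ as in the proof of Theorem 1(c). Let $x_i=(t_i,x_i^{\circ\prime})'$, with independent $t_i\sim N(0,\epsilon_0)$. Define two priors by
\[
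\beta_1=\begin{pmatrix}0\\ R^{-1}g_\pm\end{pmatrix},\qquad \sigma_b^2=B^2-g_\pm'R^{-1}g_\pm.
\]
For small $\eta$, Lemma 4(i) and (\ref{design}) show that each gives probability $1-o(1)$ to $\Theta(\mu)$.

Given the triple and $Z$, the response vector is $N(Zg_\pm,(1+B^2)I)$. The first column of $W$ is independent of $(Z,Y)$ and has the same law under both priors. By Lemma 4(ii), the marginal laws of the data are at distance $o(1)$. By Lemma 4(i), the values of $\sigma_b^2$ under the two priors are separated by at least $\Delta/4$. Therefore
\[
\cR_\sigma(\mu)\ge c\,\epsilon_1e^{-5m}\ge c(\tau/n)e^{-C\sqrt{\mu/\tau}}.
\]
The final assertion follows on taking $\mu=\nu=0$ and using (a), (\ref{tau}), and $p\le\gamma n$. \qed

\end{document}
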